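# Counting the solutions of the matrix equation $X-A^*X^{-p}A=Q$ $(p>1)$ for large generic $A$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p>1$ and $Q>0$, the equation $X-A^*X^{-p}A=Q$ has a positive definite solution, which is known to be unique when $A$ is small relative to $Q$. We treat the opposite regime. Let $A$ be nonsingular, let $A^{-*}A$ have simple eigenvalues (a weaker hypothesis suffices), and let $m$ of them lie in the open unit disc. Suppose that $\|A\|^2/\|Q\|^{p+1}$ exceeds a threshold which, for fixed $p$, is polynomial in the order and in a condition number of $A$. Then there are exactly $3^m$ positive definite solutions, one for each neutral invariant subspace of $A^{-*}A$. We give a convergent iteration for each, and study their asymptotic form, condition numbers and backward error. For every nonsingular $A$, the solution is unique for all sufficiently small $Q>0$ if and only if no eigenvector of $A^{-*}A$ satisfies $x^*Ax=0$. For complex Gaussian $A$ of order $n$ whose variance is at least a suitable power of $n$, and $0<Q\le I$, there are $3^{n/2-o(n)}$ solutions with probability tending to one.

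*Keywords:* matrix equation, positive definite solution, number of solutions, cosquare, condition number, backward error

## 1. Introduction

The subject of this paper is the set of Hermitian positive definite solutions of
$$X-A^*X^{-p}A=Q,\tag{1.1}$$
where $A$ and $Q$ are given complex matrices of order $n$, $Q$ is positive definite and $p>1$. Below, "solution" always means a Hermitian positive definite one. This family of equations grew out of the case $p=1$, which occurs in filtering and control.

For $0<p\le1$ the equation has exactly one solution [4, 6, 15]. For $p>1$, Brouwer's theorem still gives existence, but uniqueness can fail. The equations $X-A^*X^{-2}A=I$ [10, 21], $X-A^*X^{-k}A=I$ [7], $X^s-A^TX^{-t}A=I$ [16] and Eq. (1.1) itself [14, 20] have been studied mainly through sufficient conditions. These ensure that a solution is unique, outright or within a prescribed matrix interval, or that an iteration converges.

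Li [14] gave a sufficient condition for uniqueness which requires in particular $\|A\|^2<p^p\|Q\|^{p+1}/(p-1)^{p+1}$. She also derived a perturbation bound and the condition number when $p\|A\|^2<\lambda_{\min}(Q)^{p+1}$, and she identified the possible lack of uniqueness as an obstacle to this analysis. As far as we know, the solution set has not been determined for general large $A$.

We show that it is governed by the *cosquare* $S=A^{-*}A$. Call a vector $x\ne0$ *neutral* if $x^*Ax=0$. Call $A$ *regular* if it is nonsingular and every eigenvalue of $S$ that has a neutral eigenvector is algebraically simple. Almost every matrix is regular. Let $m(A)$ be the number of eigenvalues of $S$ in the open unit disc, let $d(A)$ be the distance in the spectral norm from $A$ to the matrices that are not regular, and put
$$\gamma(A)=2n\|A\|/d(A).$$
Our main result is that, for a constant $c$ depending only on $p$, Eq. (1.1) has **exactly $3^{m(A)}$ solutions** whenever $A$ is regular and
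$$\|A\|^2\ge\gamma(A)^{c}\,\|Q\|^{p+1}.\tag{1.2}$$
The count depends on neither $p$ nor $Q$, and $Q$ may be arbitrarily ill conditioned. We do not compute $c$, and we do not treat singular $A$ or coefficients of intermediate size.

Descriptions of all solutions by invariant subspaces are classical for Riccati equations [11] and for $X+A^*X^{-1}A=Q$ [5]. So is the idea of adding points at infinity [19]. Those theories rest on a linear fractional structure which Eq. (1.1) lacks. We use instead the fact that, for $p>1$, the function $x^{-p}$ extends to a $C^1$ map of $[0,\infty]$ with zero derivative at both ends.

Section 2 collects auxiliary lemmas, and Section 3 puts Eq. (1.1) into a compact form. The solutions are counted in Section 4. Section 5 characterizes the nonsingular $A$ for which the solution is unique for all small $Q$. Section 6 treats asymptotics, condition numbers and backward error, and Section 7 treats random coefficients. Section 8 contains examples.

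Throughout, $\mathcal H^{n\times n}$ is the real space of Hermitian matrices with the Loewner order, and $A^{-*}=(A^*)^{-1}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Linear operators on matrices carry the norm induced by $\|\cdot\|_F$, and $D$ denotes the Fréchet derivative. Blocks of size zero are allowed.

## 2. Preliminaries

Let $A$ be nonsingular. A subspace $\mathcal V\subseteq\mathbb C^n$ is *admissible* if
$$A\mathcal V=A^*\mathcal V\subseteq\mathcal V^\perp .$$
Equivalently, $\mathcal V$ is invariant under $S$ and is neutral, that is, $y^*Ax=0$ for all $x,y\in\mathcal V$. The zero subspace is admissible.

**Lemma 2.1.**

*(i) The eigenvalues of $S$ off the unit circle occur in pairs $\lambda,1/\bar\lambda$ of equal multiplicity, and their eigenvectors are neutral. A simple eigenvalue on the unit circle has no neutral eigenvector.*

*(ii) If $A$ is regular, the admissible subspaces are obtained by choosing at most one eigenvalue from each such pair and taking the span of the eigenvectors. There are $3^{m(A)}$ of them.*

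*(iii) The regular matrices form an open set on which $m$ is locally constant.*

*Proof.* We have $S^*AS=A$, so $S$ is similar to $S^{-*}$. If $Sx=\lambda x$ and $Sy=\mu y$, then $(1-\lambda\bar\mu)\,y^*Ax=0$. Moreover $y^*A$ is a left eigenvector of $S$ for $1/\bar\mu$. Hence $y^*Ax\neq0$ if $\lambda\bar\mu=1$ and $\lambda$ is simple. This proves (i).

If $A$ is regular and $\mathcal V$ is admissible, each eigenvalue of $S|_{\mathcal V}$ has a neutral eigenvector. It is therefore a simple eigenvalue of $S$ off the circle. The same two facts about $y^*Ax$ now give (ii).

Let $A_j\to A$ with $A$ regular. Any limit of neutral unit eigenvectors for the $A_j$ is a neutral eigenvector for $A$. Thus, for large $j$, the eigenvalues with neutral eigenvectors lie near the $2m(A)$ simple eigenvalues of $S$ off the circle. With (i), this proves (iii). ∎

For admissible $\mathcal V$ put $\mathcal U=A\mathcal V$ and $\mathcal W=(\mathcal V\oplus\mathcal U)^\perp$. In an orthonormal basis adapted to $\mathcal V\oplus\mathcal W\oplus\mathcal U$,
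$$A=\begin{pmatrix}0&0&A_{13}\\0&A_{22}&A_{23}\\A_{31}&A_{32}&A_{33}\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}*&*&A_{31}^{-1}\\ *&A_{22}^{-1}&0\\A_{13}^{-1}&0&0\end{pmatrix}.\tag{2.1}$$
This is a block version of the anti-triangular form of palindromic pencils [17]. The matrix $S$ is block upper triangular, with diagonal blocks
$$S_1=A_{13}^{-*}A_{31},\qquad S_2=A_{22}^{-*}A_{22},\qquad S_3=A_{31}^{-*}A_{13}.$$

The first part of the next lemma is a standard use of the Thompson metric; compare [12].

**Lemma 2.2.** *Let $\|B\|,\|B^{-1}\|\le\kappa$. The equation $T=B^*T^{-p}B$ has exactly one solution $T>0$, and $\|T^{\pm1}\|\le\kappa^{2/(p-1)}$. The derivative $\mathbf D$ of $X\mapsto B^*X^{-p}B$ at $T$ satisfies*
$$\|\mathbf DH\|_T\ge p\|H\|_T,\qquad\text{where }\ \|H\|_T=\|T^{-1/2}HT^{-1/2}\|_F .$$

*Proof.* The equation says that $T=(BT^{-1}B^*)^{1/p}$. The metric $\|\log(X^{-1/2}YX^{-1/2})\|$ is complete and is invariant under inversion and congruence. By the Löwner–Heinz inequality, the power $1/p$ contracts it by the factor $1/p$. The map on the right moves $I$ by at most $(2/p)\log\kappa$, so Banach's theorem gives the first two claims.

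The matrix $U=T^{-p/2}BT^{-1/2}$ is unitary. Take $T=\operatorname{diag}(e^{2s_i})$ and $H=T^{1/2}KT^{1/2}$. Formula (2.2) below gives
$$T^{-1/2}(\mathbf DH)T^{-1/2}=-U^*\left(\frac{\sinh p(s_i-s_j)}{\sinh(s_i-s_j)}K_{ij}\right)_{i,j}U .$$
Each quotient is at least $p$, its value being $p$ when $s_i=s_j$. ∎

Let $\varphi$ be a $C^1$ function and $Z=\sum z_iP_i$ a spectral decomposition. The Daleckii–Krein formula [2, Theorem V.3.3] states that
$$D\varphi(Z)H=\sum_{i,j}\varphi[z_i,z_j]\,P_iHP_j,\qquad \varphi[a,b]=\int_0^1\varphi'(sa+(1-s)b)\,ds.\tag{2.2}$$

**Lemma 2.3.** *Suppose $|\varphi'|\le L$ and $|\varphi'(a)-\varphi'(b)|\le L|a-b|^\alpha$ on $\mathbb R$, where $0<\alpha\le1$. Then for $Z,Z'\in\mathcal H^{n\times n}$,*
$$\|D\varphi(Z)\|\le L,\qquad \|D\varphi(Z)-D\varphi(Z')\|\le Ln^4\|Z-Z'\|^\alpha .$$

*Proof.* The first bound is immediate. If $Z'=\sum z_k'P_k'$, the difference applied to $H$ equals
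$$\sum_{i,j,k,l}\big(\varphi[z_i,z_j]-\varphi[z_k',z_l']\big)P_k'P_iHP_jP_l' .$$
Each coefficient has modulus at most $L\max(|z_i-z_k'|,|z_j-z_l'|)^\alpha$. Since $(z_i-z_k')P_k'P_i=P_k'(Z-Z')P_i$ and $\|P_k'P_i\|\le1$, we have $|z_i-z_k'|^\alpha\|P_k'P_i\|\le\|Z-Z'\|^\alpha$. The same holds for $j,l$, and the bound follows. ∎

## 3. A compact form of $X-A^*X^{-p}A=Q$ $(p>1)$

We pass to the variable $Z=(I+X)^{-1}$, in which $X$ may have eigenvalues $0$ and $\infty$. From now on let
$$\varphi(z)=\frac{(1-z)^p}{z^p+(1-z)^p}\quad(0\le z\le1),$$
with $\varphi=1$ for $z<0$ and $\varphi=0$ for $z>1$. On $[0,1]$ we have $\varphi'(z)=-p\,[z(1-z)]^{p-1}/[z^p+(1-z)^p]^2$. Hence $\varphi'(0)=\varphi'(1)=0$, and Lemma 2.3 applies with $\alpha=\min(1,p-1)$ and $L=L(p)$.

For nonsingular $A$, Hermitian $Q>-I$ and $Z\in\mathcal H^{n\times n}$, define
$$Y=\varphi(Z),\qquad N=\big[(I-Y)A+YA^{-*}(I+Q)\big]^{-1},\qquad G=G_{A,Q}(Z)=NYA^{-*}.\tag{3.1}$$

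**Lemma 3.1.** *The inverse in (3.1) exists, $0\le G\le(I+Q)^{-1}$, and*
$$NY=GA^*,\qquad N(I-Y)=R,\qquad\text{where }R=(I-G-GQ)A^{-1}.\tag{3.2}$$
*The matrix $G$ is a $C^1$ function of $(A,Q,Z)$, with differential*
$$dG=N\big(D\varphi(Z)\,dZ\big)N^*-G\,dQ\,G-R\,dA\,G-G\,dA^*R^*.\tag{3.3}$$
*If $Q>0$, then $X\mapsto(I+X)^{-1}$ is a bijection from the solutions of Eq. (1.1) onto the fixed points of $G_{A,Q}$.*

*Proof.* Regard $Y$ as a free variable with $0\le Y\le I$. If $Y>0$, the bracket in (3.1) equals $YA^{-*}[I+Q+A^*(Y^{-1}-I)A]$. It is therefore invertible, and
$$G=\big[I+Q+A^*(Y^{-1}-I)A\big]^{-1}.\tag{3.4}$$
So $0<G\le(I+Q)^{-1}$. The identities (3.2) follow from (3.1), and they bound $N=GA^*+R$ independently of $Y$. Thus the bracket stays invertible when $Y$ becomes singular. Differentiating (3.4) gives (3.3), with first term $N\,dY\,N^*$. The assertions extend to singular $Y$ by continuity.

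Let $Q>0$ and $Z=G_{A,Q}(Z)$. Then $Z<I$, so $Y>0$, and hence $Z>0$. For $0<Z<I$ and $X=Z^{-1}-I$ we have $Y^{-1}-I=X^{-p}$. By (3.4), the fixed point equation is then Eq. (1.1). ∎

The limiting case $Q=0$ can be solved completely.

**Lemma 3.2.** *For nonsingular $A$, the fixed points of $G_{A,0}$ are in bijection with the admissible subspaces. In the basis of (2.1), the fixed point belonging to $\mathcal V$ is*
$$Z_{\mathcal V}=I\oplus(I+T)^{-1}\oplus0,\qquad\text{where }\ T=A_{22}^*T^{-p}A_{22}.$$

*Proof.* Every $Z$ with $0\le Z\le I$ has the form $I\oplus Z_2\oplus0$, with $0<Z_2<I$, on a unique orthogonal decomposition $\mathcal V\oplus\mathcal W\oplus\mathcal U$. Then $Y=0\oplus Y_2\oplus I$ with $0<Y_2<I$. Put $T=Z_2^{-1}-I$ and $E=A^{-*}$. By (3.1),
$$N^{-1}\big(Z-G_{A,0}(Z)\big)=(I-Y)AZ-YE(I-Z).$$
Since $Y_2=T^p(I-Y_2)$, this matrix equals
$$\begin{pmatrix}A_{11}&A_{12}Z_2&0\\(I-Y_2)A_{21}&(I-Y_2)(A_{22}-T^pE_{22}T)Z_2&-Y_2E_{23}\\0&-E_{32}(I-Z_2)&-E_{33}\end{pmatrix}.\tag{3.5}$$
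If it vanishes, then $A\mathcal V\subseteq\mathcal U$, $A^*\mathcal V\subseteq\mathcal U$ and $E\mathcal U\subseteq\mathcal V$. Comparing dimensions gives $A\mathcal V=A^*\mathcal V=\mathcal U$. So (2.1) holds, $E_{22}=A_{22}^{-*}$, and the central block gives $T=A_{22}^*T^{-p}A_{22}$. This determines $T$ by Lemma 2.2. Conversely, (3.5) vanishes at $Z_{\mathcal V}$ by (2.1). ∎

**Lemma 3.3.** *Write $Z_{\mathcal V}=I\oplus Z_2\oplus0$, and describe $H\in\mathcal H^{n\times n}$ by the four groups of coordinates*
$$(H_{11},H_{33}),\qquad w=H_{31},\qquad (u,v)=\big((I-Z_2)^{-1}H_{21},\,Z_2^{-1}H_{23}\big),\qquad h=Z_2^{-1}H_{22}Z_2^{-1}.$$
*Then $DG_{A,0}(Z_{\mathcal V})$ is block triangular, with diagonal blocks*
$$0,\qquad \mathbf L_1w=-A_{13}^{-1}w^*A_{31},\qquad \mathbf L_2(u,v)=\big(-A_{22}^{-1}vA_{31},\,-A_{22}^*uA_{13}^{-*}\big),\qquad \mathbf D,$$
*where $\mathbf D$ is the operator of Lemma 2.2 for $B=A_{22}$.*

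*Proof.* By (3.2), $N=Z_{\mathcal V}A^*+(I-Z_{\mathcal V})A^{-1}$. Hence
$$N=\begin{pmatrix}0&0&A_{31}^*\\N_{21}&N_{22}&N_{23}\\A_{13}^{-1}&0&0\end{pmatrix},\qquad N_{22}Y_2=Z_2A_{22}^*,\qquad N_{22}(I-Y_2)=(I-Z_2)A_{22}^{-1}.\tag{3.6}$$
By (2.2), the matrix $K=D\varphi(Z_{\mathcal V})H$ has blocks
$$K_{11}=0,\quad K_{33}=0,\quad K_{31}=-w,\quad K_{21}=-Y_2u,\quad K_{23}=-(I-Y_2)v,\quad K_{22}=D\varphi(Z_2)H_{22}.$$
The image $H'=NKN^*$ therefore satisfies $H'_{11}=0$, $H'_{33}=0$, $H'_{31}=\mathbf L_1w$, and
$$H'_{21}=-(I-Z_2)A_{22}^{-1}vA_{31}-N_{21}w^*A_{31},\qquad H'_{23}=-Z_2A_{22}^*uA_{13}^{-*}-N_{23}wA_{13}^{-*}.$$
Finally, $H'_{22}$ is $N_{22}K_{22}N_{22}^*$ plus terms in $w,u,v$. This first term is the derivative of $G_{A_{22},0}$ at its fixed point $Z_2$, applied to $H_{22}$. In the coordinate $h$ that derivative is $\mathbf D$, because $d(Z_2^{-1}-I)=-Z_2^{-1}\,dZ_2\,Z_2^{-1}$. ∎

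## 4. The number of solutions of $X-A^*X^{-p}A=Q$ $(p>1)$

Eq. (1.1) and condition (1.2) are invariant under the scaling
$$(X,A,Q)\mapsto(sX,\ s^{(p+1)/2}A,\ sQ),\qquad s>0,\tag{4.1}$$
so we may normalize $\|A\|=1$. Put $\mathbf J_{\mathcal V}=\mathbf I-DG_{A,0}(Z_{\mathcal V})$.

**Theorem 4.1.** *For each $p>1$ there is a constant $c=c(p)$ with the following property. If $A$ is regular, $Q>0$ and (1.2) holds, then Eq. (1.1) has exactly $3^{m(A)}$ solutions, one solution $X_{\mathcal V}$ for each admissible subspace $\mathcal V$. With the normalization $\|A\|=1$, the iteration*
$$Z^{(0)}=Z_{\mathcal V},\qquad Z^{(j+1)}=Z^{(j)}-\mathbf J_{\mathcal V}^{-1}\big(Z^{(j)}-G_{A,Q}(Z^{(j)})\big)\tag{4.2}$$
*satisfies $\|Z^{(j)}-(I+X_{\mathcal V})^{-1}\|_F\le2^{-j}$.*

The proof needs three lemmas. In them $A$ is regular, $\|A\|=1$, $m=m(A)$ and $\gamma=\gamma(A)\ge2n$.

We write $a\lesssim b$ if $a\le\gamma^Cb$ with $C$ depending only on $p$. This absorbs powers of $n$ and constants depending on $p$. A number is *small* if it is at most $\gamma^{-C}$ for a sufficiently large such $C$.

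Singular matrices are not regular, and $d(A)\ge2/\gamma$. So by Lemma 2.1(iii),
$$\|\tilde A-A\|\le1/\gamma\quad\Longrightarrow\quad\tilde A\text{ is regular},\quad m(\tilde A)=m,\quad\|\tilde A^{-1}\|\le\gamma.\tag{4.3}$$

**Lemma 4.2.** *For every admissible $\mathcal V$, the operator $\mathbf J_{\mathcal V}$ is invertible and $\|\mathbf J_{\mathcal V}^{-1}\|\lesssim1$.*

*Proof.* First let $Sx=\lambda x$ with $x\ne0$ and $|\lambda|\ne1$, and use (2.1) for the admissible line $\mathbb Cx$. The corner blocks are scalars $a_{13},a_{31}$, with $\lambda=a_{31}/\bar a_{13}$ and $S_3=1/\bar\lambda$. If the modulus of $a_{31}$ is changed to $|a_{13}|$, then $x$ becomes a neutral eigenvector for an eigenvalue on the circle. By Lemma 2.1(i) the new matrix is not regular. Hence
$$d(A)\le\big|1-|\lambda|\big|\le|S_3-\lambda| .$$

Next let $y\in\mathcal W$ be a unit vector and $r=(A_{22}-\lambda A_{22}^*)y$. The real linear map $\Delta\mapsto\Delta-\lambda\Delta^*$ satisfies $\|\Delta-\lambda\Delta^*\|\ge d(A)\|\Delta\|$. So there is a $\Delta$ with $\Delta-\lambda\Delta^*=-ry^*$ and $\|\Delta\|\le\|r\|/d(A)$. Adding $\Delta$ to $A_{22}$ either makes $A$ singular or makes $\lambda$ a multiple eigenvalue. Thus $\|r\|\ge d(A)^2$, which gives $\|(S_2-\lambda I)^{-1}\|\lesssim1$.

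Write $S=\begin{pmatrix}\lambda&b\\0&S'\end{pmatrix}$. The two estimates show that $\|(S'-\lambda I)^{-1}\|\lesssim1$. Consequently the spectral projector $\Pi_\lambda=\begin{pmatrix}1&b(\lambda I-S')^{-1}\\0&0\end{pmatrix}$ satisfies $\|\Pi_\lambda\|\lesssim1$, and
$$\|z\|\lesssim\|z^*(S-\lambda I)\|\qquad\text{for all }z\perp x.\tag{4.4}$$

Now use (2.1) for an arbitrary admissible $\mathcal V$, and let $\lambda$ be an eigenvalue of $S_1$. Taking $z\perp\mathcal V$ in (4.4) bounds the inverse of $\begin{pmatrix}S_2&*\\0&S_3\end{pmatrix}-\lambda I$. Hence $\|(S_j-\lambda I)^{-1}\|\lesssim1$ for $j=2,3$. The equation $F-S_j^{-1}FS_1=F_0$ therefore has the unique solution
$$F=\sum_{\lambda}(S_j-\lambda I)^{-1}S_jF_0\,\Pi_\lambda|_{\mathcal V},\qquad \|F\|\lesssim\|F_0\|,\tag{4.5}$$
where the sum runs over the eigenvalues of $S_1$.

We apply this to the blocks of Lemma 3.3.

- Since $\mathbf L_1^2w=S_3^{-1}wS_1$, (4.5) bounds $(\mathbf I-\mathbf L_1)^{-1}=(\mathbf I+\mathbf L_1)(\mathbf I-\mathbf L_1^2)^{-1}$.
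- Eliminating $v$ from $(\mathbf I-\mathbf L_2)(u,v)=(u_0,v_0)$ gives $u-S_2^{-1}uS_1=u_0-A_{22}^{-1}v_0A_{31}$. So (4.5) also bounds $(\mathbf I-\mathbf L_2)^{-1}$.
- Lemma 2.2 gives $\|T^{\pm1}\|\lesssim1$ and $\|(\mathbf I-\mathbf D)h\|_T\ge(p-1)\|h\|_T$.

The change of coordinates, its inverse and $DG_{A,0}(Z_{\mathcal V})$ all have norm $\lesssim1$. Substitution through the four blocks completes the proof. ∎

**Lemma 4.3.** *There are $\rho=\gamma^{-C_1}$ and $\varepsilon=\gamma^{-C_2}$, with $C_1,C_2\ge1$ depending only on $p$, such that the following holds. The balls*
$$\Omega_{\mathcal V}=\{Z\in\mathcal H^{n\times n}:\|Z-Z_{\mathcal V}\|_F\le\rho\}$$
*are disjoint. If $\tilde Q$ is Hermitian and $\delta=\|\tilde A-A\|+\|\tilde Q\|<\varepsilon$, then*
$$f(Z)=Z-\mathbf J_{\mathcal V}^{-1}\big(Z-G_{\tilde A,\tilde Q}(Z)\big)$$
*maps $\Omega_{\mathcal V}$ into itself with Lipschitz constant $1/2$. Its fixed point $Z_{\mathcal V}(\tilde A,\tilde Q)$ is a $C^1$ function of $(\tilde A,\tilde Q)$, and $\|Z_{\mathcal V}(\tilde A,\tilde Q)-Z_{\mathcal V}\|\lesssim\delta$.*

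*Proof.* For $\delta\le1/\gamma$, (3.2) and (4.3) give $\|N\|\lesssim1$ for all $Z$. So $N$ and $G$ are Lipschitz in $(\tilde A,\tilde Q,Z)$ with constants $\lesssim1$. We have
$$Df(Z)=\mathbf J_{\mathcal V}^{-1}\big(DG_{\tilde A,\tilde Q}(Z)-DG_{A,0}(Z_{\mathcal V})\big).$$
For $\|Z-Z_{\mathcal V}\|\le1$, formula (3.3) and Lemmas 2.3 and 4.2 now yield
$$\|Df(Z)\|\lesssim\|Z-Z_{\mathcal V}\|^\alpha+\delta,\qquad \|f(Z_{\mathcal V})-Z_{\mathcal V}\|_F\lesssim\delta .$$
Choose $\rho$, and then $\varepsilon$, so that $\|Df\|\le1/2$ on the ball of radius $2\rho$ and $f$ moves the centre by at most $\rho/2$. Banach's theorem gives the fixed point and its estimate. The implicit function theorem gives the $C^1$ dependence. For $\delta=0$ the ball of radius $2\rho$ contains no fixed point other than $Z_{\mathcal V}$, so the $\Omega_{\mathcal V}$ are disjoint. ∎

It remains to exclude solutions outside these balls. We do so by turning an approximate fixed point into an exact one for a nearby coefficient, and then counting.

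**Lemma 4.4.** *Let $0\le Z\le I$ and $\eta=\|Z-G_{A,0}(Z)\|$. Then $\|Z-Z_{\mathcal V}\|\lesssim\eta$ for some admissible $\mathcal V$.*

*Proof.* Since $\|Z-Z_{\mathcal V}\|\le1$, we may assume that $\eta$ is small.

*Step 1: a gap in the spectrum.* Let $z_i$ and $g_i$ be the eigenvalues of $Z$ and $G_{A,0}(Z)$ in increasing order, and put $\langle z\rangle=\min(z,1-z)$. By Ostrowski's theorem [8, Theorem 4.5.9], congruence by $A$ multiplies each ordered eigenvalue by a factor between $\lambda_{\min}(A^*A)$ and $\lambda_{\max}(A^*A)$. For $0<Z<I$, (3.4) thus gives
$$\frac{1-g_{n+1-i}}{g_{n+1-i}}=\theta_i\Big(\frac{z_i}{1-z_i}\Big)^p,\qquad\gamma^{-2}\le\theta_i\le1.$$
Hence $\langle g_{n+1-i}\rangle\le\gamma^2(2\langle z_i\rangle)^p$, and by continuity this holds for all $0\le Z\le I$. Let $\tau=(2^{p+1}\gamma^2)^{-1/(p-1)}$. Using Weyl's inequality $|z_i-g_i|\le\eta$, we obtain
$$\langle z_i\rangle\le\tau\quad\Longrightarrow\quad\langle z_{n+1-i}\rangle\le\eta+\tfrac12\langle z_i\rangle .$$
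As $\eta\le\tau/2$, the right side is at most $\tau$, so the implication also applies to the index $n+1-i$. Together the two inequalities give $\langle z_i\rangle\le2\eta$.

Round these eigenvalues to $0$ or $1$. The result is a matrix $\hat Z=I_k\oplus Z_2\oplus0_l$ with $\|\hat Z-Z\|\le2\eta$ and $\tau I\le Z_2\le(1-\tau)I$.

*Step 2: a nearby coefficient.* The matrix (3.5), formed for $\hat Z$, has norm $\lesssim\eta$. The inverses of $Z_2$, $I-Z_2$, $Y_2$ and $I-Y_2$ have norm $\lesssim1$. Therefore each of
$$A_{11},\quad A_{12},\quad A_{21},\quad E_{23},\quad E_{33},\quad A_{22}-T^pE_{22}T$$
has norm $\lesssim\eta$, where $T=Z_2^{-1}-I$ and $\|T^{\pm1}\|\lesssim1$.

Let $A'$ be $A$ with $A_{11},A_{12},A_{21}$ replaced by zero. It is nonsingular, so $k\le l$. Likewise $E$ stays nonsingular when $E_{23},E_{33}$ are replaced by zero, so $l\le k$. Thus $A'$ has the form (2.1). Comparing $(A')^{-*}$ with $E$ gives $\|A_{22}^{-*}-E_{22}\|\lesssim\eta$.

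It follows that $W=T^{-p/2}A_{22}T^{-1/2}$ satisfies $\|W-W^{-*}\|\lesssim\eta$. Since $|\sigma-1|\le|\sigma-\sigma^{-1}|$ for $\sigma>0$, the unitary polar factor $U$ of $W$ satisfies $\|W-U\|\lesssim\eta$. Let $\tilde A$ be $A'$ with $A_{22}$ replaced by $T^{p/2}UT^{1/2}$. Then $\|\tilde A-A\|\lesssim\eta$, and $\hat Z$ is a fixed point of $G_{\tilde A,0}$ by Lemma 3.2.

*Step 3: counting.* By (4.3) and Lemmas 2.1 and 3.2, the map $G_{\tilde A,0}$ has exactly $3^m$ fixed points. Lemma 4.3 supplies $3^m$ distinct ones, namely the $Z_{\mathcal V}(\tilde A,0)$. So $\hat Z$ is one of these, and $\|\hat Z-Z_{\mathcal V}\|\lesssim\eta$. ∎

*Proof of Theorem 4.1.* By Lemma 4.4 we can fix $c=c(p)$ so that $\eta_0=\gamma^{-c/(p+1)}$ is less than $\varepsilon$ and
$$0\le Z\le I,\quad\|Z-G_{A,0}(Z)\|\le2\eta_0\quad\Longrightarrow\quad Z\in\textstyle\bigcup_{\mathcal V}\Omega_{\mathcal V}.\tag{4.6}$$
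Condition (1.2) says that $\|Q\|\le\eta_0$. By (3.3), $\|G_{A,Q}(Z)-G_{A,0}(Z)\|\le\|Q\|$ for all $Z$. So every fixed point of $G_{A,Q}$ lies in one of the $3^m$ disjoint balls. By Lemma 4.3 each ball contains exactly one, and (4.2) converges to it at the stated rate. Lemma 3.1 identifies these fixed points with the solutions of Eq. (1.1). ∎

**Remark 1.** Suppose that $A$ and $Q$ in Theorem 4.1 are real. Conjugating (4.2) gives $\overline{X_{\mathcal V}}=X_{\overline{\mathcal V}}$. So if $S$ has $m_1$ real eigenvalues and $m_2$ nonreal conjugate pairs in the open unit disc, exactly $3^{m_1+m_2}$ solutions are real.

**Remark 2.** Taking $X^s$ as the unknown shows that the theorem also covers $X^s-A^*X^{-t}A=Q$ for $t>s>0$, with $p=t/s$.

## 5. A necessary and sufficient condition for uniqueness when $Q$ is small

In this section $A$ need not be regular. By (4.1), small $Q$ is equivalent to large $A$.

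**Theorem 5.1.** *Let $p>1$ and let $A$ be nonsingular. The following are equivalent.*

*(a) There is an $\varepsilon>0$ such that Eq. (1.1) has exactly one solution for every $Q>0$ with $\|Q\|\le\varepsilon$.*

*(b) $A^{-*}A$ has no neutral eigenvector.*

*(c) $A=P^*\operatorname{diag}(d_1,\dots,d_n)P$, where $P$ is nonsingular, $|d_i|=1$, and $d_i+d_j\ne0$ for all $i,j$.*

*Proof.* If (b) holds, then $A$ is regular and $m(A)=0$ by Lemma 2.1(i). So Theorem 4.1 gives (a).

For the converse we first note a consequence of Lemma 2.2. For nonsingular $B$, the map $X\mapsto X-B^*X^{-p}B$ vanishes at a point $T_B>0$, where its derivative is invertible. So for every sufficiently small Hermitian $Q$,
$$X-B^*X^{-p}B=Q\quad\text{has a solution with }X\ge T_B/2.\tag{5.1}$$

Suppose that $x$ is a neutral eigenvector. Use (2.1) for $\mathbb Cx$ and merge the last two blocks:
$$A=\begin{pmatrix}0&a_{13}e^*\\a_{31}e&A'\end{pmatrix},$$
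where $e$ is the last unit vector of $\mathbb C^{n-1}$. Fix a sufficiently small $\delta>0$. By (5.1) there is an $X_2>0$ with $X_2=\delta I+A_{22}^*X_2^{-p}A_{22}$. For $s>0$ define
$$X'=\delta I+A'^*(X_2^{-p}\oplus0)A'+s^{-p}|a_{13}|^2ee^*,\qquad X=s\oplus X' .$$
The leading block of $X'$ is $X_2$, and only its last diagonal entry depends on $s$. As $s\to0$, we therefore have $(X')^{-1}\to X_2^{-1}\oplus0$ and $(X')^{-1}e=O(s^p)$. Since $X'\ge\delta I$, also $(X')^{-p}e=O(s^p)$. Hence
$$Q:=X-A^*X^{-p}A=\begin{pmatrix}s+O(s^p)&O(s^p)\\O(s^p)&\delta I+o(1)\end{pmatrix}.$$
For sufficiently small $s$ we get $Q>0$, $\|Q\|\le2\delta$ and $\lambda_{\min}(X)<\lambda_{\min}(T_A)/2$. Then (5.1) with $B=A$ provides a second solution. As $\delta$ can be arbitrarily small, (a) fails.

The equivalence of (b) and (c) follows from the canonical form for $*$-congruence [9]; here is a direct argument. If (c) holds, then $S=P^{-1}\operatorname{diag}(d_i^2)P$. For an eigenvector $x$, the vector $Px$ is supported on indices with a common value $d$ of $d_i$. So $x^*Ax=d\|Px\|^2\ne0$.

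If (b) holds, take an eigenvector $x$. The hyperplane $(Ax)^\perp=(A^*x)^\perp$ does not contain $x$, so $A$ is $*$-congruent to $(x^*Ax)\oplus A''$. The matrix $A''$ again satisfies (b). By induction $A$ is $*$-congruent to a diagonal unitary matrix. If $d_i=-d_j$, the sum of the $i$th and $j$th unit vectors would be a neutral eigenvector for that matrix, contradicting (b). ∎

In particular, (a) holds whenever $0$ lies outside the numerical range of $A$. For nonsingular Hermitian $A$, it holds exactly when $A$ is definite.

## 6. Asymptotic form, condition number and backward error

Fix a regular $A$, a matrix $Q>0$ and an admissible subspace $\mathcal V$ of dimension $k$. For large $t$, let $X(t)$ be the solution of
$$X-t^2A^*X^{-p}A=Q$$
that Theorem 4.1 attaches to $\mathcal V$. Following Rice [18] and Li [14], let $c_{rel}(X(t))$ be the norm of the derivative of this solution with respect to the coefficients $tA$ and $Q$. Each matrix is measured relative to its own Frobenius norm.

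**Theorem 6.1.** *Let the columns of $V$ be an orthonormal basis of $\mathcal V$, and let $t\to\infty$.*

*(i) We have*
$$X(t)^{-1}\to V(V^*QV)^{-1}V^*,\qquad t^{-2}X(t)\to A^*V(V^*QV)^{-p}V^*A,$$
*both limits being zero if $k=0$. The middle $n-2k$ eigenvalues of $t^{-2/(p+1)}X(t)$ tend to those of the matrix $T$ of Lemma 3.2.*

*(ii) $c_{rel}(X(t))$ stays bounded.*

*(iii) For large $t$, the derivative of $X\mapsto Q+t^2A^*X^{-p}A$ at $X(t)$ has spectral radius less than $1$ if $2k=n$ and all eigenvalues of $S|_{\mathcal V}$ lie in the open unit disc. In all other cases its spectral radius exceeds $1$.*

*Proof.* Rescale $t$ so that $\|A\|=1$, and put $s=t^{-2/(p+1)}$. By (4.1),
$$Z:=(I+sX(t))^{-1}=Z_{\mathcal V}(A,sQ),\qquad X(t)^{-1}=s(I-Z)^{-1}-sI.\tag{6.1}$$

(i) By Lemma 4.3, $Z=Z_{\mathcal V}+s\dot Z+o(s)$, which gives the claim about the middle eigenvalues. By (3.3),
$$\dot Z=DG_{A,0}(Z_{\mathcal V})\dot Z-Z_{\mathcal V}QZ_{\mathcal V}.$$
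The first term has zero $(1,1)$ block, so $\dot Z_{11}=-V^*QV$. On $\mathcal V\oplus\mathcal V^\perp$ we thus have
$$I-Z=\begin{pmatrix}sV^*QV+o(s)&O(s)\\O(s)&M+O(s)\end{pmatrix}$$
with a fixed $M>0$. Block inversion and (6.1) give the first limit. The second follows from
$$t^{-2}X=t^{-2}Q+A^*(X^{-1})^pA.\tag{6.2}$$

(ii) Consider variations $dA$ and $dQ$ of norm $O(1)$. Lemma 4.3 gives $dZ=O(1)$. If $k=0$, then $sX=Z^{-1}-I\to T>0$ and the claim follows.

Let $k>0$, so that $\|X\|$ has order $t^2$. By (6.2) and (2.2), it suffices to bound
$$d(X^{-1})=s(I-Z)^{-1}\,dZ\,(I-Z)^{-1}.\tag{6.3}$$
After a unitary change of basis of the form $I+O(s)$, we have $Z=Z_1\oplus Z_2\oplus Z_3$ with $I-Z_1=O(s)$ and $Z_3=O(s)$. In this basis $N$ agrees with (3.6) up to $O(s)$. The first block row of $R$ and the last block column of $Z$ are $O(s)$. So (3.3), with $K=D\varphi(Z)\,dZ$, gives
$$dZ_{11}=A_{31}^*K_{33}A_{31}+O(s),\qquad dZ_{33}=A_{13}^{-1}K_{11}A_{13}^{-*}+O(s).$$
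Since $\varphi'(0)=\varphi'(1)=0$, we have $\|K_{jj}\|=o(1)\|dZ_{jj}\|$ for $j=1,3$. Hence $dZ_{11}=O(s)$. The first diagonal block of $(I-Z)^{-1}$ is $O(1/s)$ and the other two are $O(1)$. Thus (6.3) is $O(1)$.

(iii) The derivative is similar to $DG_{A,sQ}(Z)$, which tends to the operator of Lemma 3.3. If $2k<n$, the block $\mathbf D$ is present and its eigenvalues have modulus at least $p$. If $2k=n$, the only nonzero diagonal block is $\mathbf L_1$. Now $\mathbf L_1^2w=S_3^{-1}wS_1$, and $S_3^{-1}$ is similar to $S_1^*$. So $\mathbf L_1$ has the same spectral radius as $S_1$, and this is not $1$. Continuity of the spectral radius completes the proof. ∎

Thus none of the $3^m$ solutions becomes ill conditioned as $t\to\infty$. Nevertheless, for large $t$ at most one of them attracts the basic fixed point iteration, and none does if $S$ has an eigenvalue on the unit circle. The iteration (4.2) reaches all of them.

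The next bound needs no assumption that the approximation is already near a solution.

**Theorem 6.2.** *Assume the hypotheses of Theorem 4.1, with $\|A\|=1$. There is a constant $C=C(p)$ such that for every $\tilde X>0$, some solution $X_{\mathcal V}$ satisfies*
$$\|(I+\tilde X)^{-1}-(I+X_{\mathcal V})^{-1}\|\le\gamma(A)^{C}\,\|Q+A^*\tilde X^{-p}A-\tilde X\|.$$

*Proof.* Let $\tilde Z=(I+\tilde X)^{-1}$ and $\eta=\|\tilde Z-G_{A,Q}(\tilde Z)\|$. By (3.4) and the resolvent identity, $\eta$ is at most the norm of the residual. If $\eta>\eta_0$, the claim is trivial, because its left side is at most $1$. Otherwise (4.6) places $\tilde Z$ in some $\Omega_{\mathcal V}$. The contraction of Lemma 4.3 then bounds the left side by $2\|f(\tilde Z)-\tilde Z\|_F\lesssim\eta$. ∎

## 7. The number of solutions for a random coefficient

Because the threshold (1.2) is polynomial in $\gamma(A)$, exponentially many solutions occur for typical coefficients of polynomial size. We use the following estimate.

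**Lemma 7.1** ([3]). *There is an absolute constant $C_0$ with the following property. If $f\ne0$ is a real homogeneous polynomial of degree $q$ on $\mathbb R^M$ and $a$ is a standard Gaussian vector, then for all $\delta>0$,*
$$\Pr\{\operatorname{dist}(a,f^{-1}(0))\le\delta\|a\|\}\le C_0qM\delta .$$

**Theorem 7.2.** *Let $n\ge2$, and let the real and imaginary parts of the entries of $A$ be independent $N(0,\sigma^2)$ variables, where $\sigma\ge n^{4c}$ and $c$ is as in Theorem 4.1. With probability $1-O(n^{-1/6})$, Eq. (1.1) has exactly $3^{m(A)}$ solutions for every $0<Q\le I$, and*
$$n-n^{2/3}\le2m(A)\le n .$$

*Proof.* Write $A=\sigma(H_1+iH_2)$. Then $H_1$ and $H_2$ are independent Hermitian matrices with density proportional to $e^{-\operatorname{tr}H^2/2}$. The matrices that are not regular lie in the zero set of $|\det A|^2$ times the discriminant of the binary form $\det(xH_1+yH_2)$. This is a nonzero real homogeneous polynomial of degree $2n^2$ in $2n^2$ variables.

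Lemma 7.1 with $\delta=n^{-5}$ gives $\gamma(A)\le2n^{13/2}\le n^8$ with probability $1-O(1/n)$. Also $\|A\|\ge\sigma$ with probability $1-O(1/n)$. On these events (1.2) holds for all $0<Q\le I$.

It remains to bound the number $r=n-2m(A)$ of eigenvalues of $S$ on the circle. We use the standard Kac–Rice argument; see [13] for related counts. Almost surely, $r$ is the number of $\theta\in(0,\pi)$ at which
$$H(\theta)=H_1\cos\theta+H_2\sin\theta$$
is singular, and these zeros of $\det H(\theta)$ are simple. If $\mu_j(\theta)$ are the eigenvalues of $H(\theta)$, then
$$r=\lim_{\delta\to0}\frac1{2\delta}\int_0^\pi\sum_j\mathbf 1_{\{|\mu_j(\theta)|<\delta\}}\,|\mu_j'(\theta)|\,d\theta .$$
For fixed $\theta$, the matrices $H(\theta)$ and $H'(\theta)$ are independent copies of $H_1$. Given $H(\theta)$, with unit eigenvectors $v_j$, each $\mu_j'=v_j^*H'(\theta)v_j$ is therefore standard normal.

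By the Hermite formula for the mean eigenvalue density [1, Section 3.2], its value at $0$ is $\rho_n(0)=(2\pi)^{-1/2}\sum_{0\le2j<n}\binom{2j}{j}4^{-j}$. Fatou's lemma gives
$$\mathbb E\,r\le\pi\sqrt{2/\pi}\,\rho_n(0)=\sum_{0\le2j<n}\binom{2j}{j}4^{-j}\le1+\sqrt{2n/\pi}.$$
By Markov's inequality, $\Pr\{r>n^{2/3}\}=O(n^{-1/6})$. ∎

## 8. Examples

The calculations in the following three examples are exact. Each concerns $X-t^2A^*X^{-p}A=Q$.

**Example 8.1.** The matrices
$$A_1=\begin{pmatrix}2&0.95\\0&1\end{pmatrix},\qquad A_2=\begin{pmatrix}0.5&0.45\\1&1\end{pmatrix}$$
occur, up to scaling, in [14, Examples 8.3 and 8.4], in a range where the solution is unique. They behave differently when $t$ is large. Fix any $p>1$ and $Q>0$.

Since $A_1+A_1^*>0$, there is no neutral vector for $A_1$, and the solution is unique for large $t$. On the other hand,
$$\det(A_2-\lambda A_2^*)=0.05(\lambda^2+4.05\lambda+1)$$
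has two distinct real roots off the circle. So $A_2$ gives exactly three solutions for large $t$. Their inverses tend to $0$ and to $x_\pm x_\pm^*/(x_\pm^*Qx_\pm)$, where $x_\pm=(40,\,-29\pm\sqrt{41})^T$.

**Example 8.2.** Let $A$ be upper bidiagonal, with diagonal entries $1$ and superdiagonal entries $\beta>0$. Put $c_j=\cos\frac{j\pi}{n+1}$. The formula for a tridiagonal Toeplitz determinant gives
$$\det(A-\lambda A^*)=(1-\lambda)^{n-2\lfloor n/2\rfloor}\prod_{j=1}^{\lfloor n/2\rfloor}\big((1-\lambda)^2+4\beta^2c_j^2\lambda\big).$$
If no $\beta c_j$ equals $1$, the roots are simple and $m(A)=\#\{j:\beta c_j>1\}$. Take $\beta=2$, any $p>1$ and any $Q>0$. For large $t$ there are exactly $27$ solutions when $n=10$, and exactly $3^{33}$ when $n=100$. They are all real if $Q$ is real.

**Example 8.3.** Regularity cannot be dropped from the count. Let $p=2$, $Q=I$ and $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, so that $S=I$ and $m(A)=0$. For $t>2$ there are distinct positive numbers $x,y$ with $x+y=xy=t^2$. Then $\operatorname{diag}(x,y)$ is a solution, and so is $e^{i\theta A}\operatorname{diag}(x,y)e^{-i\theta A}$ for every real $\theta$. The equation therefore has infinitely many solutions.
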